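# GAUSSIAN MIXTURE VARIABLE SELECTION FROM MARGINALS OF LOGARITHMIC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a mixture of $K$ Gaussian densities is determined, with Lipschitz stability in total variation, by its coordinate marginals of dimension $O(\ln K)$. Means and variance eigenvalues are bounded, but no separation and no lower bound on the proportions are assumed. The logarithmic order and the dependence on the ambient dimension are optimal. As a consequence, $Q$ variables can be ranked in time $nQ^{O(\ln K)}$ so that selection among the $Q$ nested subsets satisfies an oracle inequality over all $2^Q$ subsets. For statistical query procedures, the exponent of $Q$ needed to reach a root-$n$ rate lies between $(2-o(1))\log_2K$ and $3.11\log_2(2K)$. With a fixed exponent of at least two, the best rate is $n^{-\Theta(1/K)}$.

**Mathematics Subject Classification.** 62H30, 62G07, 68Q17.

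**Keywords and phrases.** Model-based clustering, variable selection, oracle inequality, low-dimensional marginals, statistical queries.

## Introduction

When observations are clustered with a Gaussian mixture, often only a few of the $Q$ recorded variables carry the cluster structure. Raftery and Dean [24] look for them by a stepwise comparison of models. Maugis and Michel [19] prove oracle inequalities for a penalized likelihood criterion in two settings. If the variables are ordered in advance, only $Q$ subsets compete. Otherwise all subsets do, and they point out that the search becomes intractable. Meynet and Maugis-Rabusseau [20] restrict it to subsets proposed by a Lasso, with a guarantee relative to these subsets.

One would like to compute an order from the data by looking at a few variables at a time. However, a group of variables may reveal the clusters while each of its proper subgroups looks like noise. How many variables must be examined together?

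Tractable procedures have mainly been studied for two components with a common variance matrix [1, 25], or for isotropic components [8, 17]. Azizyan *et al.* [1] leave open the case of more components, unequal proportions and different variance matrices. Fan *et al.* [9] give computational lower bounds for two components, and Hardt and Price [12] learn two-component mixtures from marginals of bounded dimension. For general $K$, the available tools are moments. Those of order at most $4K-2$ identify the mixture [21], and the order $2K$ cannot be avoided [6]. Moment tensors control statistical distances for location mixtures [7] and, up to logarithmic factors, for general mixtures whose components are not too far apart [16]. Scanning all moments of order $2K$ costs about $Q^{2K}$ operations.

In this paper we show that it is necessary and sufficient to examine of the order of $\ln K$ variables together. The moments still have order proportional to $K$, but those involving many distinct variables are redundant. This holds with a linear error bound, uniformly as components merge or proportions vanish. It reduces the non-ordered problem of [19] to the ordered one at cost $nQ^{O(\ln K)}$.

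The proof combines three earlier ideas: the sign change count of Kalai *et al.* [13], the annihilating operators of Liu and Moitra [16], and the shifted partial derivatives of Kayal [15], used as in Forbes [11] to find a monomial with small support. To obtain the exact power of the dimension, we prove a transfer principle which reduces inequalities between moment tensors to dimension one.

Section 1 describes the models, the ranking and the computational framework. The results are stated in Section 2 and discussed in Section 3. Appendix A derives them from three propositions, which are proved in Appendix B. Appendix C contains the sign change count and the transfer principle.

## 1. Variable selection principles

### 1.1. Framework

We observe an i.i.d. sample of size $n\ge2$ from a density $s$ on $\mathbb R^Q$, $Q\ge2$, with empirical measure $P_n$. Fix $a>0$ and $0<\lambda_m<\lambda_M$. A Gaussian density $\Phi(\cdot|\mu,\Sigma)$ on $\mathbb R^d$ is *admissible* if $\mu\in[-a,a]^d$ and the eigenvalues of $\Sigma$ lie in $[\lambda_m,\lambda_M]$. The marginal of a function $f$ on a set $S$ of variables is written $f_S$.

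Let $\mathbf v$ be a set of $\alpha\ge1$ variables. As in [19], the model $\mathcal S_{(K,\mathbf v)}$ consists of the densities
$$t(x)=f(x_{\mathbf v})\,\Phi(x_{\mathbf v^c}|0,\omega^2I),$$
where $f$ is a mixture of $K$ admissible densities and $\omega^2\in[\lambda_m,\lambda_M]$. The variance matrices of $f$ are free in the collection $[L_kC_k]$, diagonal in $[L_kB_k]$ and equal in $[LC]$. Our upper bounds hold in each of these three collections.

Write $t=\sum_kp_k\varphi_k$, with $\varphi_k$ Gaussian on $\mathbb R^Q$. Keeping only a set $\mathbf w$ of variables replaces $\varphi_k$ by $\varphi_k^{\mathbf w}=(\varphi_k)_{\mathbf w}\otimes\Phi(\cdot|0,\omega^2I)$, and $t$ by $t^{\mathbf w}=\sum_kp_k\varphi_k^{\mathbf w}\in\mathcal S_{(K,\mathbf w)}$. We measure the effect on the density and on the clustering by
$$L_{\rm den}(t,\mathbf w)=\|t-t^{\mathbf w}\|_1,\qquad L_{\rm clu}(t,\mathbf w)=\sum_kp_k\|\varphi_k-\varphi_k^{\mathbf w}\|_1 .$$
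Clearly $L_{\rm den}\le L_{\rm clu}$. The second loss is the $\mathbb L_1$ distance between the joint laws of an observation and its label. It therefore bounds the increase of the Bayes misclassification rate when only $\mathbf w$ is used.

Throughout,
$$r(K)=\lfloor\log_{5/4}(2K)\rfloor\le3.11\log_2(2K).$$
The positive constants $c,C$ may depend on $a,\lambda_m,\lambda_M$, on the numbers of components and on the integers $r,b,h$ below. Unless indicated, they do not depend on $d,\alpha,Q$ or $n$.

### 1.2. Ranking and statistical queries

Fix an upper bound $K_0$ on the number of components and an order $r\ge2$. For $0\le l\le4K_0-2$, let $\psi_l(x)=x^le^{-x^2/2}$, and let $c_l$ be a median of the $Q$ numbers $P_n\psi_l(x_j)$. The score of variable $j$ is
$$T_j=\max\Big|P_n\Big[\{\psi_l(x_j)-c_l\}\prod_{i\in S}\psi_{l_i}(x_i)\Big]\Big|,\tag{1.1}$$
the maximum being over the sets $S\not\ni j$ with $|S|<r$ and over all indices $l,l_i$. Sort the variables by decreasing score, and let $\hat{\mathbf w}_\alpha$ be the set of the first $\alpha$. The ranking takes $O(rn(4K_0Q)^r)$ operations. It uses no threshold and no knowledge of $\alpha,\omega,a,\lambda_m$ or $\lambda_M$.

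Lower bounds are proved in the statistical query model of [10]. A *selector with budget $B$* chooses, adaptively and possibly at random, at most $B$ functions $\psi:\mathbb R^Q\to[0,1]$. For each of them, an oracle returns $p=\int\psi s$ with an error of at most $\max\{1/n,\sqrt{p(1-p)/n}\}$. The selector then outputs a set of variables. Our ranking has this form, with $B\le2(4K_0Q)^r$.

## 2. Main results

### 2.1. Marginals of logarithmic dimension

**Theorem 2.1.** *For all mixtures $f$ and $g$ of $K$ admissible Gaussian densities on $\mathbb R^d$,*
$$\|f-g\|_1\le C\,d^{2K-1}\max_{|S|\le r(2K)}\|f_S-g_S\|_1 .\tag{2.1}$$
*Conversely, two distinct such mixtures can have the same marginals of every dimension less than $2\lfloor\log_2(2K)\rfloor$. Moreover, the exponent $2K-1$ cannot be lowered, even if $r(2K)$ is replaced by any number independent of $d$.*

The bound is linear in the error on the marginals. Recovering the parameters from the marginals would not give this, because the parameters are only Hölder continuous functions of the density.

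### 2.2. From non-ordered to ordered variables

Let $d_r(s,t)=\max_{|S|\le r}\|s_S-t_S\|_1$. Let $\eta(t)$ be the maximum of $|P_n\Psi-\int\Psi t|$ over the products $\Psi=\prod_{i\in S}\psi_{l_i}(x_i)$ with $|S|\le r$. These products are bounded, so Hoeffding's inequality gives
$$\{\mathbb E\,\eta(t)^2\}^{1/2}\le C\Big\{d_r(s,t)+\sqrt{\ln Q/n}\Big\}.\tag{2.2}$$
In the query model, $\eta(s)\le C/\sqrt n$.

**Theorem 2.2.** *Let $t\in\mathcal S_{(K,\mathbf v)}$, with $K\le K_0$ and $\alpha=|\mathbf v|<Q/2$. For every $r\ge2$,*
$$L_{\rm clu}(t,\hat{\mathbf w}_\alpha)\le C\{\alpha^K\eta(t)\}^{1/(2K)}.\tag{2.3}$$
*If $r\ge r(K)$, then*
$$L_{\rm den}(t,\hat{\mathbf w}_\alpha)\le C\,\alpha^K\eta(t).\tag{2.4}$$

It remains to choose $K$ and $\alpha$, which is a problem with ordered variables.

**Theorem 2.3.** *Take $r=r(K_0)$. Rank the variables with one sample of size $n$, and use an independent sample of size $n$ for estimation.*

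*(i) There is an estimator $\hat s$, lying in one of the $K_0Q$ models $\mathcal S_{(K,\hat{\mathbf w}_\alpha)}$, such that for every density $s$,*
$$\mathbb E\|s-\hat s\|_1\le C\inf_{K\le K_0,\ \mathbf v}\ \inf_{t\in\mathcal S_{(K,\mathbf v)}}\left[\|s-t\|_1+|\mathbf v|^K\left\{d_r(s,t)+\sqrt{\frac{\ln(nQ)}n}\right\}\right].$$

*(ii) Assume that $\lambda_M<2\lambda_m$ and that $s\in\mathcal S_{(K,\mathbf v)}$, with $K\le K_0$ and $|\mathbf v|=\alpha$. Let $\tilde s$ be the penalized maximum likelihood estimator of [19, Thm. 2.2] for the ranked variables, with the smallest penalty allowed there. Then its Hellinger risk satisfies*
$$\mathbb E\,d_H^2(s,\tilde s)\le C(\alpha)\,\frac{\ln(nQ)}n .$$

The infimum in (i) runs over all subsets of variables, although only $Q$ subsets are fitted.

### 2.3. Lower bounds

Assume $Q\ge8\alpha^2$. We allow a selector to return any set $\mathbf w$ of at most $Q/(8\alpha)$ variables. We say that its error is at least $\varepsilon$ if there are a density $s\in\mathcal S_{(K,\mathbf v)}$ of the collection $[L_kC_k]$, with $|\mathbf v|=\alpha$, and a valid oracle such that, with probability at least $1/2$, the distance from $s$ to $\bigcup_{K'}\mathcal S_{(K',\mathbf w)}$ is at least $\varepsilon$.

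**Theorem 2.4.** *Let $b,h$ be positive integers. The following holds for every selector with budget $B$.*

*(i) If $\alpha=2h$, $K\ge h^22^{h+1}$ and $B\le cQ^{2h}/n$, the $\mathbb L_1$ error is at least $c\,n^{-h^22^{h-1}/K}\ge c\,n^{-1/4}$.*

*(ii) If $\alpha>b$ and $B\le c\,\alpha^{-2K}(Q/\alpha)^{b+1}$, the $\mathbb L_1$ error is at least $c\,(1\wedge\alpha^K/\sqrt n)$.*

*(iii) If $K\ge2$, $\alpha>b\vee C\ln n$ and $B\le c\,e^{-C\alpha}(Q/\alpha)^{b+1}$, the Hellinger error is at least $c\,n^{-1/4}$.*

Consider the high-dimensional range $n\le Q$. Let $\beta(K)$ be the infimum of the exponents $\beta$ such that, for each fixed $\alpha$, some selector with budget $O(Q^\beta)$ has $\mathbb L_1$ error $O(n^{-1/2})$. Inequality (2.4) and part (i), with the largest possible $h$, give
$$2\log_2K-4\log_2\log_2K-O(1)\ \le\ \beta(K)\ \le\ 3.11\log_2(2K).$$
If instead $\beta\ge2$ is fixed, (2.3) and part (i) show that the best rate is $n^{-\Theta(1/K)}$. Examining pairs of variables already achieves it.

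Part (ii) shows that a larger polynomial budget does not improve (2.4), since the allowed budget is at least $cQ^{2(b+1-K)/3}$ when $\alpha\le Q^{1/3}$.

Part (iii) explains our use of the $\mathbb L_1$ loss. Take $Q=n$ and $\alpha\asymp\ln n$. The exhaustive search of [19] has squared Hellinger risk $1/n$ up to logarithms. With a polynomial budget, no density based on the selected variables can be guaranteed a squared Hellinger loss of smaller order than $n^{-1/2}$.

## 3. Discussion

For a bounded number of clusters, the search over subsets in [19] can be replaced by a ranking, and the exponent of its cost is logarithmic in the number of clusters. Theorem 2.1 also applies when the variables are only observed in small groups, as with composite likelihoods or missing data designs.

These results have limits. The constants come from compactness arguments, so their dependence on $K$ is not explicit; the ranking does not use them. We remove the search over subsets, but we do not address the cost of fitting one given model. The lower bounds of Theorem 2.4 concern statistical query procedures only. Finally, we do not know the exact constant, between $2$ and $3.11$, in front of $\log_2K$.

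## A. Proofs of Theorems 2.1–2.4

For a function $F$ on $\mathbb R^d$, set
$$m_\nu(F)=\int x^\nu F(x)\,dx,\qquad\hat F(z)=\int e^{z'x}F(x)\,dx=\sum_\nu m_\nu(F)\frac{z^\nu}{\nu!}.$$
If $\varphi_k=\Phi(\cdot|\mu_k,\Sigma_k)$, then $\hat\varphi_k=e^{q_k}$ with $q_k(z)=\mu_k'z+z'\Sigma_kz/2$. We call $F$ a *tangent sum* with components $\varphi_1,\dots,\varphi_K$ if
$$\hat F=\sum_{k=1}^K\rho_ke^{q_k},\tag{A.1}$$
where the $\rho_k$ are real polynomials of degree at most $2$ without constant term. The derivative of a mixture along a path with fixed proportions is a tangent sum. So is every marginal of a tangent sum.

The next three propositions are proved in Appendix B. They hold for arbitrary $a,\lambda_m,\lambda_M$, and we sometimes apply them with modified bounds.

**Proposition A.1.** *If $F$ is a tangent sum with $K$ admissible components on $\mathbb R^d$, then*
$$\|F\|_1\le Cd^K\max\{|m_\nu(F)|:\ |\nu|\le2K,\ |\operatorname{supp}\nu|\le r(K)\}.$$

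**Proposition A.2.** *Let $F$ be a linear combination of $N\ge2$ admissible densities on $\mathbb R^d$.*

*(i) We have $\|F\|_1\le Cd^{N-1}\max\{|m_\nu(F)|:\ |\nu|\le2N-2,\ |\operatorname{supp}\nu|\le r(N-1)\}$.*

*(ii) For all $M$ and all $\kappa>0$,*
$$\max_{|\nu|\le M}|m_\nu(F)|\le C(d,M,\kappa)\max_{|\nu|\le2N-2}|m_\nu(e^{-\kappa|x|^2/2}F)|.$$
*In particular, the left-hand side is at most $C(d,M)\|F\|_1$.*

**Proposition A.3.** *Let $f_\theta=\sum_{k\le K}p_k\Phi(\cdot|\mu_k(\theta),\sigma_k^2(\theta))$, $\theta\in[0,1]$, be univariate mixtures of admissible densities, where $\mu_k$ and $\sigma_k^2$ are polynomials of degree at most $2$. Let $\eta>0$, and assume that $|m_l(\partial_\theta f_\theta)|\le\eta$ for all $\theta$ and all $l\le2K$. Then, with $\varepsilon_k=(\eta/p_k)^{1/(2K)}$,*
$$|\mu_k(1)-\mu_k(0)|\le C\varepsilon_k,\qquad|\sigma_k^2(1)-\sigma_k^2(0)|\le C\varepsilon_k^2 .$$

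In all the lower bound constructions, we rescale so that $\lambda_m<1<\lambda_M$, and $\phi$ denotes the standard Gaussian density in any dimension.

### A.1. Proof of Theorem 2.1

Apply Proposition A.2(i) to $f-g$, with $N=2K$. Each moment in the bound is a moment of some $f_S-g_S$ with $|S|\le r(2K)$. By Proposition A.2(ii), it is at most $C\|f_S-g_S\|_1$. This proves (2.1).

For small $\delta>0$, let $u_\pm=(1,\pm1)'/\sqrt2$ and $\phi_\pm=\Phi(\cdot|0,I_2-\delta^2u_\pm u_\pm')$. These two densities have the same univariate marginals. Hence all proper marginals of the nonzero function
$$\Pi=(\phi_+-\phi_-)^{\otimes h}=\sum_{\epsilon\in\{\pm1\}^h}\epsilon_1\cdots\epsilon_h\,\phi_\epsilon,\qquad\phi_\epsilon=\phi_{\epsilon_1}\otimes\dots\otimes\phi_{\epsilon_h},\tag{A.2}$$
on $\mathbb R^{2h}$ vanish. For $h=\lfloor\log_2(2K)\rfloor$, it is proportional to a difference of two mixtures with $2^{h-1}\le K$ components.

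For the last assertion, let $u=d^{-1/2}(1,\dots,1)'$, fix a small $\delta>0$ and consider
$$F=\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}j\Phi(\cdot|0,I+j\delta uu').$$
This is a fixed multiple of a difference of two mixtures with $K$ components, and $\|F\|_1>0$ does not depend on $d$. Up to a rotation, $F_S$ is a finite difference of order $2K-1$ in one variance, with step $\delta|S|/d$. Thus $\|F_S\|_1\le C(|S|/d)^{2K-1}$. □

### A.2. Proof of Theorem 2.2

Write $\mathbf w=\hat{\mathbf w}_\alpha$, and let $\eta$ be any positive number with $\eta\ge\eta(t)$.

*Step 1: discarded variables have small moments.* Let $c_l^*=\int\psi_l\,\Phi(\cdot|0,\omega^2)$. More than half of the variables lie outside $\mathbf v$, so $|c_l-c_l^*|\le\eta$. Define $T_j^*$ as in (1.1), with $t$ and $c_l^*$ in place of $P_n$ and $c_l$. Then $|T_j-T_j^*|\le C\eta$, and $T_j^*=0$ for $j\notin\mathbf v$.

If $j\in\mathbf v\setminus\mathbf w$, there exists $j'\in\mathbf w\setminus\mathbf v$, and $T_j\le T_{j'}\le C\eta$. Consequently $T_j^*\le C\eta$ for all $j\notin\mathbf w$.

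Take $j\notin\mathbf w$ and $S\not\ni j$ with $|S|<r$. The function $D=t_{S\cup\{j\}}-t_S\otimes\Phi(\cdot|0,\omega^2)$ is a combination of $2K$ admissible densities. The moments of $e^{-|x|^2/2}D$ of order at most $4K-2$ are bounded by $T_j^*$. By Proposition A.2(ii), the moments of $D$ of order at most $2K$ are bounded by $C\eta$.

Now put $G(z)=e^{-\omega^2|z|^2/2}\,\hat t(z)=\sum_\nu g_\nu z^\nu$. If $j\in\operatorname{supp}\nu\subset S\cup\{j\}$, then $g_\nu$ is also the coefficient of $z^\nu$ in $e^{-\omega^2|z|^2/2}\hat D$. Therefore
$$|g_\nu|\le C\eta\quad\text{if }|\nu|\le2K,\ |\operatorname{supp}\nu|\le r\text{ and }\operatorname{supp}\nu\not\subset\mathbf w.\tag{A.3}$$

*Step 2: a path from $t^{\mathbf w}$ to $t$.* The variables outside $\mathbf v$ contribute the same independent factor to every density below, so we work on $\mathbb R^{\mathbf v}$. Let $A_\theta$ be diagonal, with entries $1$ on $\mathbf w$ and $\theta$ elsewhere. Set
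$$t_\theta=\sum_kp_k\Phi\big(\cdot\,|A_\theta\mu_k,\ A_\theta\Sigma_kA_\theta+\omega^2(I-A_\theta^2)\big),\qquad0\le\theta\le1.$$
Its components are admissible, $t_0=t^{\mathbf w}$, $t_1=t$ and $\hat t_\theta(z)=e^{\omega^2|z|^2/2}G(A_\theta z)$.

The terms of $G(A_\theta z)$ with $\operatorname{supp}\nu\subset\mathbf w$ do not depend on $\theta$. Moreover, the coefficient of $z^\nu$ in $\hat t_\theta$ only involves the $g_{\nu'}$ with $\nu'\le\nu$. Hence (A.3) gives
$$|m_\nu(\partial_\theta t_\theta)|\le C\eta\quad\text{if }|\nu|\le2K\text{ and }|\operatorname{supp}\nu|\le r.\tag{A.4}$$
When $r\ge r(K)$, Proposition A.1 yields $\|\partial_\theta t_\theta\|_1\le C\alpha^K\eta$. Integrating over $\theta$ proves (2.4).

*Step 3: the clustering loss.* Since $r\ge2$, (A.4) allows us to apply Proposition A.3 to the laws of $x_i$ and of $x_i+x_j$ under $t_\theta$. Between $\varphi_k$ and $\varphi_k^{\mathbf w}$, each entry of the mean thus changes by at most $C\varepsilon_k$, and each entry of the variance matrix by at most $C\varepsilon_k^2$. By Pinsker's inequality,
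$$\|\varphi_k-\varphi_k^{\mathbf w}\|_1\le2\wedge C(\sqrt\alpha\,\varepsilon_k+\alpha\varepsilon_k^2)\le C\sqrt\alpha\,\varepsilon_k .$$
As $p_k\varepsilon_k\le\eta^{1/(2K)}$, summing over $k$ proves (2.3). □

### A.3. Proof of Theorem 2.3

We argue conditionally on the first sample. Here $P_n$ refers to the second one.

(i) We use a weighted version of the minimum distance method [5]. A grid on the parameters gives an $n^{-1/2}$-net of $\mathcal S_{(K,\hat{\mathbf w}_\alpha)}$ in $\mathbb L_1$, of log-cardinality at most $C\alpha^2\ln(nQ)$. Let $(g_i)$ list the elements of all these nets. Give $g_i$ the weight $e_i=C\alpha\sqrt{\ln(nQ)/n}$, with $C$ so large that $\sum_i\exp(-ne_i^2)\le1$.

For $i\le j$, put $A_{ij}=A_{ji}=\{g_i>g_j\}$. Let $\hat s=g_{\hat\imath}$, where $\hat\imath$ minimizes
$$\operatorname{crit}(i)=e_i+\max_j\Big\{\Big|\int_{A_{ij}}g_i-P_n(A_{ij})\Big|-e_j\Big\}.$$
By Hoeffding's inequality and a union bound, $\xi=\max_{i,j}(|P_n(A_{ij})-\int_{A_{ij}}s|-e_i-e_j)_+$ has expectation at most $C/\sqrt n$. For every $i$,
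$$\tfrac12\|\hat s-g_i\|_1\le\operatorname{crit}(\hat\imath)+\operatorname{crit}(i)\le2\operatorname{crit}(i)\le\|s-g_i\|_1+4e_i+2\xi .$$
Let $t\in\mathcal S_{(K,\mathbf v)}$ and $\alpha=|\mathbf v|$. If $\alpha<Q/2$, choose $g_i$ close to $t^{\hat{\mathbf w}_\alpha}$ and use (2.4) and (2.2). Otherwise choose $g_i$ close to $t$ in the model containing all $Q\le2\alpha$ variables.

(ii) Theorem 2.2 of [19] bounds the conditional risk, for any $K$ and $\alpha$, by
$$C\{\mathrm{KL}(s,\mathcal S_{(K,\hat{\mathbf w}_\alpha)})+\alpha^2\ln(nQ)/n\}.$$
The case $\alpha\ge Q/2$ is again settled by the full model. Otherwise, by (2.4) and (2.2), it suffices to prove that $\mathrm{KL}(s,s^{\mathbf w})\le C(\alpha)\|F\|_1^2$ for $F=s-s^{\mathbf w}$. We work on $\mathbb R^{\mathbf v}$, and constants may now depend on $\alpha$.

Choose $\kappa$ with $1/(2\lambda_m)<\kappa<1/\lambda_M$. Then $s^{\mathbf w}\ge c\,e^{-\kappa|x|^2}$, and $\tilde F=e^{\kappa|x|^2/2}F$ is a combination of $2K$ Gaussian densities with parameters in a compact set. Thus
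$$\mathrm{KL}(s,s^{\mathbf w})\le\int F^2/s^{\mathbf w}\le C\|\tilde F\|_1\|\tilde F\|_\infty\le C\|\tilde F\|_1\|\partial_1\cdots\partial_\alpha\tilde F\|_1 .$$
Lemma B.1 below bounds the last two norms by finitely many moments of $\tilde F$. Proposition A.2(ii) bounds these by moments of $F$, and then by $C\|F\|_1$. □

### A.4. Proof of Theorem 2.4

The following lemma combines the correlation argument of [10] with the polynomial designs of [22].

**Lemma A.4.** *Let $b<\alpha$. Let $f$ be a mixture of $K$ admissible densities on $\mathbb R^\alpha$ such that $\chi^2(f,\phi)\le\Gamma$ and $\chi^2(f_S,\phi)\le1/(4n)$ for $|S|\le b$. If*
$$B\le\frac{\{Q/(2\alpha)\}^{b+1}}{16n\Gamma},$$
*then the error of any selector is at least half the distance between $f$ and $\phi$, both in $\mathbb L_1$ and in Hellinger distance.*

*Proof.* Choose a prime $\pi\in(Q/(2\alpha),Q/\alpha]$, and label $\alpha\pi$ of the variables by $\{1,\dots,\alpha\}\times\mathbb F_\pi$. For a polynomial $P$ of degree at most $b$ over $\mathbb F_\pi$, let $s_P$ have density $f$ on the variables $\mathbf v_P=((i,P(i)))_{i\le\alpha}$, the others being independent standard Gaussian. There are $\pi^{b+1}$ such densities.

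The functions $U_P=s_P/\phi-1$ have squared norm at most $\Gamma$ in $\mathbb L_2(\phi)$. For $P\ne P'$, their inner product is $\chi^2(f_S,\phi)\in[0,1/(4n)]$, where $S=\{i:P(i)=P'(i)\}$.

Consider a query $\psi$ with mean $p_0$ and variance $V$ under $\phi$. Suppose that $p_0$ is not a valid answer for $s_P$. With $p=\int\psi s_P$ and $\Delta=|p-p_0|$, we then have
$$0<V\le p_0(1-p_0)\le p(1-p)+\Delta<2n\Delta^2.$$
If this happens for $M\ge1$ polynomials, sum the corresponding $U_P$ with suitable signs. The Cauchy–Schwarz inequality gives $M^2V/(2n)\le V\{M\Gamma+M^2/(4n)\}$, that is, $M\le4n\Gamma$.

Let the oracle answer $p_0$ whenever this is valid. Fix the random choices of the selector, and let $\mathbf w$ be its output when all answers are the means under $\phi$. Draw $P$ uniformly. The probability that one of these answers is invalid is at most $4n\Gamma B/\pi^{b+1}\le1/4$. The probability that $\mathbf v_P$ meets $\mathbf w$ is at most $|\mathbf w|/\pi\le1/4$. Hence, for some $P$, the output is disjoint from $\mathbf v_P$ with probability at least $1/2$.

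On this event, choose $\alpha$ further variables outside $\mathbf w\cup\mathbf v_P$. A density of $\mathcal S_{(K',\mathbf w)}$ has the same marginal on them as on $\mathbf v_P$, whereas the marginals of $s_P$ are $\phi$ and $f$. Marginalization decreases both distances, and the triangle inequality concludes the proof. □

We use the quadrature mixtures of [6]. Let $\zeta$ follow the $L$-point Gauss–Hermite rule, and put $\gamma_{L,\delta}=\mathbb E\,\Phi(\cdot|\delta\zeta,1-\delta^2)$. In terms of Hermite polynomials,
$$\gamma_{L,\delta}/\phi-1=\sum_{l\ge2L}\delta^l\,\mathbb E[H_l(\zeta)]\,H_l/l!\quad\text{in }\mathbb L_2(\phi),$$
and $\mathbb E[H_{2L}(\zeta)]\neq0$. For $\delta$ smaller than a constant, it follows that
$$\chi^2(\gamma_{L,\delta},\phi)\le C\delta^{4L},\qquad\|\gamma_{L,\delta}-\phi\|_1\ge c\,\delta^{2L}.\tag{A.5}$$

*Proof of (i).* Let $L$ be the largest odd integer not exceeding $K/(h2^{h-1})$. Then $L>h$ and $L\ge K/(h2^h)$. Since $L$ is odd, $0$ is a node of the rule. Let $w_0>0$ be its weight.

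The density $\phi_\epsilon$ in (A.2) has variance $1-\delta^2$ in $h$ orthogonal directions and variance $1$ in the others. Starting from $\phi$, replace the standard Gaussian factor in the first of these directions by $\gamma_{L,\delta}$. In the centered component of the result, do the same in the second direction, and so on. We obtain a mixture $g_\epsilon$ with at most $hL$ components, in which $\phi_\epsilon$ has proportion $w_0^h$. By (A.5) and telescoping, $\chi^2(g_\epsilon,\phi)\le C\delta^{4L}$.

Let $\bar g$ be the average of the $g_\epsilon$ over the $2^{h-1}$ vectors with $\epsilon_1\cdots\epsilon_h=-1$, and set
$$f=\bar g+2^{1-h}w_0^h\,\Pi .$$
The negative terms of $\Pi$ remove $2^{h-1}$ components of $\bar g$, and its positive terms add as many. So $f$ is a mixture of at most $2^{h-1}hL\le K$ densities, all admissible when $\delta$ is small.

The proper marginals of $f$ are those of $\bar g$, so their $\chi^2$ divergence is at most $C\delta^{4L}$. Also $\chi^2(f,\phi)\le C$, and for small $\delta$,
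$$\|f-\phi\|_1\ge c\,\|\phi_+-\phi_-\|_1^h-C\delta^{2L}\ge c\,\delta^{2h}.$$
Apply Lemma A.4 with $b=2h-1$ and $\delta^{4L}=c/n$. The error is at least $c\,n^{-h/(2L)}$, and $h/(2L)\le h^22^{h-1}/K$.

*Proof of (ii).* Let $u=\alpha^{-1/2}(1,\dots,1)'$. Take for $f$ the product of $\gamma_{K,\delta}$ along $u$ and of $\phi$ on $u^\perp$. Its marginal on $S$ has the same form, with $\delta\sqrt{|S|/\alpha}$ in place of $\delta$. Choose $\delta^{2K}=c\,(1\wedge\alpha^K/\sqrt n)$. By (A.5), Lemma A.4 applies with $n\Gamma\le C\alpha^{2K}$, and $\|f-\phi\|_1\ge c\,\delta^{2K}$.

*Proof of (iii).* Take $f=(1-p)\phi+p\,\Phi(\cdot|a\sqrt\alpha\,u,I)$, with $p=c/\sqrt n$. Since $\chi^2(f_S,\phi)=p^2(e^{a^2|S|}-1)$, Lemma A.4 applies with $n\Gamma\le e^{a^2\alpha}$. The half-space $\{u'x>a\sqrt\alpha/2\}$ has mass at least $p/2$ under $f$, and at most $e^{-a^2\alpha/8}\le p/8$ under $\phi$. Hence $d_H^2(f,\phi)\ge p/8$. □

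## B. Tools: control of Gaussian sums by sparse moments

For a polynomial $P=\sum c_\nu z^\nu$, let $\|P\|^2=\sum\nu!\,c_\nu^2$. The properties of this norm are recalled in Appendix C.2. For a power series $G$, let $G_{(l)}$ be its homogeneous part of degree $l$, and put $|G|_M=\max_{l\le M}\|G_{(l)}\|$.

On polynomials of degree at most $2$ without constant term, we use the distance
$$\Delta(q,q')=\max\big\{\|(q-q')_{(1)}\|,\ \|(q-q')_{(2)}\|^{1/2}\big\}.$$
The substitution $z\mapsto z/R$ divides it by $R$. If $\Delta(q,0)$ is bounded, multiplication by $e^q$ changes $|\cdot|_M$ by a bounded factor, whatever the dimension.

### B.1. Reduction to finitely many moments

The annihilating operators below follow the idea of [16].

**Lemma B.1.** *Let $F=\sum_{k\le N}P_k\varphi_k$, where the $P_k$ are polynomials of degree at most $p$. Assume that $\Sigma_k\succeq\lambda_mI$ and $\Delta(q_k,q_1)\le R$ for all $k$. Then, with $M=(p+1)(2^N-1)$,*
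$$\|F\|_1\le C(N,p,R,\lambda_m)\,|e^{-q_1}\hat F|_M .$$

*Proof.* We allow $F$ to be tensor-valued, with Euclidean norms over the entries. Define
$$\mathcal A_kF=\varphi_k\,\Sigma_k\nabla(F/\varphi_k)=\Sigma_k\nabla F+(x-\mu_k)F.$$
Pisier's inequality [23] states that $\mathbb E|U(Z)-\mathbb EU(Z)|\le\frac\pi2\mathbb E|\nabla U(Z)|$ for a standard Gaussian vector $Z$ and a smooth integrable vector-valued $U$. Applied to $F/\varphi_k$ after an affine change of variables, it gives
$$\|F\|_1\le\Big|\int F\Big|+\frac\pi{2\sqrt{\lambda_m}}\|\mathcal A_kF\|_1 .\tag{B.1}$$
The operator $\mathcal A_k$ lowers the degree of $P_k$ and raises the other degrees by at most one. Applying $\mathcal A_k$ exactly $(p+1)2^{k-1}$ times, for $k=1,\dots,N$ in turn, therefore annihilates $F$ in $M$ steps.

Put $G=e^{-q_1}\hat F$, so that $\int F=G(0)$. Applying $\mathcal A_k$ replaces $G$ by $G'=\nabla G-G\,\nabla(q_k-q_1)$. By (C.1) and (C.2), $|G'|_l\le C|G|_{l+1}$ for $l<M$. It remains to iterate (B.1). □

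**Lemma B.2.** *Fix $d,N,p$. Consider a sequence of sums $F=\sum_{k\le N}P_k\varphi_k$ with $\deg P_k\le p$, along which the parameters of each $\varphi_k$ converge to those of a nondegenerate Gaussian density. Group together the terms with the same limit, and assume that for each $F$ the group sums are not all zero. After multiplying by scalars and extracting a subsequence, every group sum converges in $\mathbb L_1$ and in all moments, and $F$ tends to a nonzero continuous function.*

*Proof.* Consider a group with sum $F^J$ and limiting density $\varphi$, where $\hat\varphi=e^q$. Write
$$e^{-q}\hat F^J=\sum_{k\in J}\tilde P_ke^{q_k-q}=\sum_\nu g_\nu z^\nu,\qquad\deg\tilde P_k\le p.$$
Each $g_\nu$ is a linear form in the coefficients of the $\tilde P_k$, over the ring of polynomials in the coefficients of the $q_k-q$. By Hilbert's basis theorem, the module spanned by these forms is generated by those with $|\nu|\le M$, for some $M=M(d,N,p)$.

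Give weight $l$ to every coefficient of a monomial of degree $l$. Then $g_\nu$ is homogeneous of weight $|\nu|$. For $|\nu|>M$, we can therefore write $g_\nu=\sum_{|\nu'|\le M}a_{\nu\nu'}g_{\nu'}$, with multipliers $a_{\nu\nu'}$ of positive weight. These tend to $0$ along the sequence.

Normalize so that the maximum of $|g_\nu|$, over all groups and all $|\nu|\le M$, equals $1$. Along a subsequence, each $e^{-q}\hat F^J$ converges coefficientwise to a polynomial, and one of these polynomials is nonzero. The moments of $F^J$ thus converge to those of a function $P\varphi$, with $P$ a polynomial. Lemma B.1, applied to $F^J-P\varphi$, gives convergence in $\mathbb L_1$. The total limit is nonzero because distinct Gaussian densities are linearly independent over the polynomials. □

### B.2. Reduction to moments of order $2K$

A *tangent series* is an expression $H=\sum_k\rho_ke^{q_k}$ with at most $K$ terms, where the $\rho_k$ and $q_k$ are arbitrary real polynomials of degree at most $2$ without constant term. Its partial sum over $k\in J$ is written $H^J$.

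**Lemma B.3.** *Let $H$ be a tangent series in any number of variables. Assume that $\Delta(q_k,0)\le K$ for all $k$, and that $\Delta(q_k,q_l)\ge1$ whenever $k\in J$ and $l\notin J$. Then, for every $M$,*
$$|H^J|_M\le C(K,M)\,|H|_{2K}.$$

*Proof.* We first treat one variable, with arbitrary fixed positive bounds in place of $K$ and $1$. Adding a fixed multiple of $z^2$ to all the $q_k$, we may assume that $e^{q_k}=\hat\varphi_k$, with Gaussian parameters in a compact set. Since $\rho_k(0)=0$, we have $H=z\hat F$ with $F=\sum_k(a_k\varphi_k+b_k\varphi_k')$.

Suppose that $|H^J|_M/|H|_{2K}\to\infty$ along a sequence. We may assume that the parameters converge, and normalize as in Lemma B.2. By the separation assumption, $J$ is a union of groups, so $|H^J|_M$ stays bounded. Hence $|H|_{2K}\to0$, and the nonzero limit $F_\infty$ is orthogonal to all polynomials of degree at most $2K-1$.

By Lemma C.1, each $F$ changes sign at most $2K-1$ times. The same holds for $F_\infty$, which is continuous and is an almost everywhere limit along a subsequence. Some nonzero polynomial $P$ of degree at most $2K-1$ then satisfies $PF_\infty\ge0$, so $\int PF_\infty>0$. This is a contradiction.

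In several variables, $H_{(l)}$ and $H^J_{(l)}$ are universal polynomials in the homogeneous parts of the $\rho_k$ and $q_k$. The same polynomials give the coefficients of $z^l$ in one variable. Apply Proposition C.3 to the list consisting of the $H_{(l)}$ for $l\le2K$, the $H^J_{(l)}$ for $l\le M$, and the homogeneous parts of all $q_k$ and $q_k-q_l$. It provides a univariate tangent series in which all these quantities have the same sizes, up to constant factors. Its exponents are therefore bounded and separated, and the univariate case concludes the proof. □

For $\varepsilon>0$, join $k$ and $l$ when $\Delta(q_k,q_l)<\varepsilon$. We call the connected components of this graph the *classes at scale $\varepsilon$*.

**Lemma B.4.** *Let $H$ be a tangent series with $\Delta(q_l,0)\le R$ for all $l$. Let $0<\varepsilon\le R$, and let $J$ be the class of $k$ at scale $\varepsilon$. Then*
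$$\max_{l\le M}\varepsilon^{2K-l}\|(e^{-q_k}H^J)_{(l)}\|\le C(K,M)\max_{l\le2K}R^{2K-l}\|H_{(l)}\|.$$

*Proof.* Let $J(\varrho)$ be the class of $k$ at scale $\varrho$, and set
$$W(\varrho)=\max_{l\le2K}\varrho^{2K-l}\|(e^{-q_k}H^{J(\varrho)})_{(l)}\|.$$
The set $J(\varrho)$ is nondecreasing and left-continuous, with fewer than $K$ jumps. Between jumps, $W$ is nondecreasing.

At a jump $\varrho$, the exponents indexed by $J(\varrho+)$ are within $K\varrho$ of $q_k$, and those indexed by $J(\varrho)$ are at distance at least $\varrho$ from the others. Lemma B.3, applied to $(e^{-q_k}H^{J(\varrho+)})(z/\varrho)$, gives $W(\varrho)\le CW(\varrho+)$. Hence $W(\varepsilon)\le CW(3R)$.

At scale $3R$ there is only one class, so $W(3R)$ is bounded by the right-hand side of the lemma. Finally, the left-hand side is at most $CW(\varepsilon)$, by Lemma B.3 applied to the whole series $(e^{-q_k}H^J)(z/\varepsilon)$. □

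### B.3. Reduction to few variables

The logarithm comes from the next lemma. It adapts to exponentials, and to their limits, the argument used in [11, 15] for powers of polynomials of low degree. Monomials are ordered by degree and then lexicographically.

**Lemma B.5.** *Let $G\ne0$ be a power series in $d$ variables which is a coefficientwise limit of sums $\sum_{k\le N}c_ke^{q_k}$ with $\deg q_k\le2$. Then its least monomial $z^\nu$ satisfies*
$$(5/4)^{|\operatorname{supp}\nu|}\le N.$$

*Proof.* Let $V_j(G)$ be the span of the series $z^\beta\partial^\gamma G$ with $|\beta|+|\gamma|\le j$. Every element of $V_j(e^q)$ is $e^q$ times a polynomial of degree at most $j$. For a sum of $N$ exponentials, this gives
$$\dim V_j(G)\le N\binom{d+j}d.\tag{B.2}$$
Linear independence of finitely many power series is witnessed by a finite minor of their coefficients. Thus (B.2) passes to coefficientwise limits.

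Let $\tau\in\mathbb Z^d$ satisfy $\tau\ge-\nu$ and $|\tau|_1\le j$, and let $\tau^+,\tau^-$ be its positive and negative parts. The series $z^{\tau^+}\partial^{\tau^-}G\in V_j(G)$ has least monomial $z^{\nu+\tau}$. These series are therefore linearly independent, and (B.2) bounds the number of such $\tau$.

Multiply this bound by $2^{-j}$ and sum over $j\ge0$. We obtain
$$2\prod_{i=1}^d(3-2^{-\nu_i})=2\sum_{\tau\ge-\nu}2^{-|\tau|_1}\le N\,2^{d+1}.$$
The ratio $(3-2^{-\nu_i})/2$ equals $1$ if $\nu_i=0$, and is at least $5/4$ otherwise. □

### B.4. Proofs of Propositions A.1–A.3

*Proof of Proposition A.1.* Put $H=\hat F$ and $\bar m=\max_{|\nu|\le2K}|m_\nu(F)|$. Admissibility gives $\Delta(q_k,0)\le R$ with $R=C\sqrt d\ge1$. For $l\le2K$, we have $\|H_{(l)}\|\le d^{l/2}\bar m$.

Split $F$ according to the classes at scale $1$. Applying Lemma B.1 and then Lemma B.4 to each class, we get
$$\|F\|_1\le C\max_{l\le2K}R^{2K-l}\|H_{(l)}\|\le Cd^K\bar m.$$

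It remains to bound $\bar m$ by a constant times the largest $|m_\nu(F)|$ with $|\nu|\le2K$ and $|\operatorname{supp}\nu|\le r(K)$. A moment of order at most $2K$ involves at most $2K$ variables. Passing to a marginal, we may thus assume that $d\le2K$ is fixed.

If the bound fails, there is a sequence with $\bar m=1$ along which all these sparse moments tend to $0$. After a fixed rescaling of $z$, Lemma B.3 shows that every coefficient of $H$ stays bounded. A subsequence therefore converges coefficientwise to a series $G$. Its least monomial has degree at most $2K$, so it involves more than $r(K)$ variables.

On the other hand, $\rho e^q=\lim_{\delta\to0}(e^{q+\delta\rho}-e^q)/\delta$, so $G$ is a limit of sums of $2K$ exponentials. This contradicts Lemma B.5. □

*Proof of Proposition A.2.* (i) Write $F=\sum_{k\le N}c_k\varphi_k$ and set
$$F_\theta=\sum_kc_k\Phi\big(\cdot\,|\mu_N+\theta(\mu_k-\mu_N),\ \Sigma_N+\theta^2(\Sigma_k-\Sigma_N)\big).$$
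Then $F_1=F$ and $F_0=m_0(F)\varphi_N$. The derivative $\partial_\theta F_\theta$ is a tangent sum with $N-1$ admissible components. Since $\hat F_\theta(z)=e^{q_N(z)-q_N(\theta z)}\hat F(\theta z)$, each $m_\nu(\partial_\theta F_\theta)$ with $|\nu|\le2N-2$ is a combination, with bounded coefficients, of the $m_{\nu'}(F)$ with $\nu'\le\nu$. Apply Proposition A.1 and integrate over $\theta$.

(ii) Suppose that the ratio of the two sides tends to infinity along a sequence. Extract convergent parameters and normalize as in Lemma B.2, so that $F\to F_\infty\neq0$. The left-hand side stays bounded, so the right-hand side tends to $0$.

The function $e^{-\kappa|x|^2/2}F$ is a combination of $N$ Gaussian densities with parameters in a compact set. By (i), it tends to $0$ in $\mathbb L_1$. This contradicts $F_\infty\ne0$. □

*Proof of Proposition A.3.* Fix $k$ and write $\varepsilon=\varepsilon_k$. The parameters are bounded, so we may assume $\varepsilon\le1$. The graph at scale $\varepsilon$ is defined by a bounded number of polynomial inequalities of degree at most $2$ in $\theta$. Hence $[0,1]$ splits into a bounded number of intervals, in the interior of which the class $J$ of $k$ is constant.

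On such an interval, let $p_J=\sum_{l\in J}p_l$, and let $\bar\mu$ and $V$ be the mean and variance of the normalized submixture indexed by $J$. Then
$$|\mu_k-\bar\mu|\le C\varepsilon,\qquad|\sigma_k^2-V|\le C\varepsilon^2 .$$
Let $H=\partial_\theta\hat f_\theta$, and let $c_1,c_2$ be the coefficients of $z$ and $z^2$ in $e^{-q_k}H^J$. Lemma B.4 gives $|c_l|\le C\eta\,\varepsilon^{l-2K}=Cp_k\varepsilon^l$. Direct differentiation gives
$$p_J\,\partial_\theta\bar\mu=c_1,\qquad p_J\,\partial_\theta V=2c_2+2(\mu_k-\bar\mu)c_1 .$$
Since $p_J\ge p_k$, the quantities $\bar\mu$ and $V$ vary by at most $C\varepsilon$ and $C\varepsilon^2$ on the interval. The same then holds for $\mu_k$ and $\sigma_k^2$. Summing over the intervals concludes the proof. □

## C. Results for univariate Gaussian sums and polynomials

### C.1. Sign changes

The proof below adapts the deconvolution argument of [13].

**Lemma C.1.** *If $\varphi_1,\dots,\varphi_K$ are univariate Gaussian densities, then $F=\sum_k(a_k\varphi_k+b_k\varphi_k')$ changes sign at most $2K-1$ times.*

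*Proof.* A bound on the number of sign changes is preserved by pointwise limits, and by convolution with a Gaussian density [14]. The case $K=1$ is clear, and we argue by induction.

By approximation, we may assume that $\sigma_K^2$ is strictly smaller than the other variances. The sum of the first $K-1$ terms is then $A*\Phi(\cdot|0,\sigma_K^2)$, where $A$ has the same form with $K-1$ terms. If $A=0$, we are done. Otherwise, moving $\mu_K$ slightly, we may assume that $A(\mu_K)\neq0$.

On $(\mu_K-\delta,\mu_K+\delta)$, replace $A$ by a function which is constant on each half, has integral $a_K$, and has first moment $-b_K$ about $\mu_K$. For small $\delta$, this adds at most two sign changes. As $\delta\to0$, the convolution of the modified function with $\Phi(\cdot|0,\sigma_K^2)$ converges pointwise to $F$. □

### C.2. A transfer principle

The constants of this subsection do not depend on the number $d$ of variables. For polynomials of degree at most $p$, Bombieri's inequalities [2] give
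$$c(p)\|P\|\,\|R\|\le\|PR\|\le C(p)\|P\|\,\|R\|.\tag{C.1}$$
They are stated there for homogeneous polynomials. Homogenizing with one more variable changes the norms by factors depending only on $p$. For a form $P$ of degree $p$, we also have
$$\sum_i\|\partial_iP\|^2=p\,\|P\|^2.\tag{C.2}$$
Finally, the operator $P(\nabla)$ is the adjoint of multiplication by $P$. In bounded degree, its norm is thus at most $C\|P\|$.

The choice of the order $j$ in the next proof is related to the eigenregularity of [4].

**Lemma C.2.** *For real polynomials $R_1,\dots,R_k$ of degree at most $p$,*
$$\Big\|\sum_iR_i^2\Big\|\ge c(k,p)\max_i\|R_i\|^2 .$$

*Proof.* By homogenization, we may assume that all the $R_i$ are forms of degree $p$. The case $p=0$ is clear. Let $p$ be the least degree for which the claim fails. Take a sequence, with $d$ allowed to vary, such that $\max_i\|R_i\|=1$ and $\|\sum_iR_i^2\|\to0$.

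Let $N_l(R)$ be the supremum of $\|W(\nabla)R\|$ over the real forms $W$ of degree $l$ and norm $1$. Since $N_p(R_i)=\|R_i\|$, there is a least $j\ge1$ such that $\max_iN_j(R_i)$ does not tend to $0$. Choose unit forms $W$ of degree $j$ such that, with $D=W(\nabla)$, the quantity $\max_i\|DR_i\|$ does not tend to $0$.

The operator $D$ is bounded and commutes with derivatives. Hence $N_l(D^mR_i)\to0$ for $0<l<j$ and all $m$. Leibniz's formula reads
$$D(RS)=(DR)S+R(DS)+\sum_{0<|\gamma|<j}\frac1{\gamma!}\,\{(\partial^\gamma W)(\nabla)R\}\,\partial^\gamma S .$$
By (C.1), (C.2) and the Cauchy–Schwarz inequality, the last sum has norm at most $C\|S\|\max_{0<l<j}N_l(R)$. It tends to $0$ when $R$ and $S$ are among the $D^mR_i$.

Now let $m\ge1$ be the largest integer such that $\max_i\|D^mR_i\|$ does not tend to $0$. Iterating Leibniz's formula gives
$$D^{2m}\sum_iR_i^2=\binom{2m}m\sum_i(D^mR_i)^2+o(1),$$
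because every other product contains a factor $D^{m'}R_i$ with $m'>m$. The left-hand side tends to $0$. Along a subsequence, the forms $D^mR_i$ thus violate the claim in degree $p-jm<p$, which is a contradiction. □

The last result is a quantitative analogue of the Baer–Krull theorem on orderings of valued fields [3].

**Proposition C.3.** *Let $P_1,\dots,P_k$ be real polynomials of degree at most $p$ in $m$ variables. Let $u=(u_1,\dots,u_m)$ be real polynomials of degree at most $2$ in $d$ variables. There exists $\xi\in\mathbb R^m$ such that*
$$L^{-1}\|P_i(u)\|\le|P_i(\xi)|\le L\,\|P_i(u)\|\qquad(1\le i\le k),$$
*where $L$ depends only on $k$, $m$ and $p$.*

*Proof.* Put $n_i=\|P_i(u)\|$, and let $L\ge1$. We look for a point at which the $2k$ polynomials $L^2n_i^2-P_i^2$ and $L^2P_i^2-n_i^2$ are nonnegative. Call them $g_1,\dots,g_{2k}$.

If there is no such point, the Positivstellensatz [3, Sect. 4.4] gives an identity
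$$1+\sum_{l=1}^NR_l^2\prod_{j\in E_l}g_j=0,$$
with real polynomials $R_l$ and sets $E_l\subset\{1,\dots,2k\}$. The degrees of the $R_l$ can be bounded in terms of $k,m,p$ only, whatever the coefficients of the $g_j$ [18]. Diagonalizing Gram matrices bounds $N$ as well.

Substitute $u$ in this identity. Each $g_j(u)$ has the form $A_j^2-B_j^2$, with $\|B_j\|=\|A_j\|/L$. Put $U_0=1$ and $U_l=R_l(u)\prod_{j\in E_l}A_j$. Expanding the products and using both sides of (C.1), we obtain
$$\Big\|\sum_{l=0}^NU_l^2\Big\|\le CL^{-2}\max_l\|U_l\|^2,$$
with $C$ independent of $L$. Since $\max_l\|U_l\|\ge1$, this contradicts Lemma C.2 when $L$ is large enough. □
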